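# Uniformly Fast Generation of Extreme Order Statistics of Gaussian Samples with Decaying Correlations

Claude

*Autonomous unpublished manuscript*

For independent observations, an order statistic can be generated in a time that does not grow with the sample size. We prove that this is also possible for the extremes of dependent Gaussian samples. Fix $k$ and a stationary Gaussian sequence whose correlation at lag $h$ is $o((\log h)^{-3})$. Then the $k$ largest of $n$ consecutive terms, with their positions, can be generated exactly with an expected number of real-number operations that is bounded in $n$. This covers ARMA processes and long-memory models such as fractional Gaussian noise. Under a local nondegeneracy condition the result also holds for standardized nonstationary sequences and lattice fields. Conversely, a generator that learns the correlations only by evaluating them cannot have bounded cost on the class with decay $(\log h)^{-\beta}$ for any $\beta<1$. The constants in the upper bound are large and have not been optimized.

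Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: rejection method, order statistics, Gaussian time series, long memory, exact simulation

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample. Many simulations use only its maximum, or a few of its largest values, and it is wasteful to generate the other observations. For iid samples this waste can be avoided. The quick elimination algorithm of Devroye [1980; 1986] generates the maximum in expected time $O(\log n)$. Hörmann and Derflinger [2002] showed that transformed density rejection applies to all order statistics of log-concave distributions and to the extremes of $T_{-1/2}$-concave ones. The marginal time of their generator is bounded in $n$.

These methods rest on the product formula for the distribution of an order statistic, and hence on independence. For a Gaussian time series the CDF of the maximum is an $n$-dimensional integral. The usual exact method generates the whole series, which takes at least $n$ operations. Exact methods for high Gaussian excursions and records [Adler et al. 2012; Liu et al. 2019] also generate whole Gaussian vectors. We know of no published exact generator for the maximum with cost $o(n)$, even for a first-order autoregression.

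One may instead ignore the dependence. Berman [1964] proved that the maximum has the same limit law as in the iid case if the correlations satisfy $r_h\log h\to0$. But the error decreases slowly. For a first-order autoregression with coefficient $a>0$ its order is $n^{-(1-a)/(1+a)}$, up to a logarithmic factor [Rootzén 1983]. For $a=0.9$ this is $n^{-1/19}$.

In this paper we show that exactness and bounded cost can be had together. If $r_h(\log h)^3\to0$, then for fixed $k$ the $k$ largest values and their positions can be generated exactly in bounded expected time (Theorem 6). No Markov property, summability of the correlations or lower bound on the spectral density is needed. The decay condition is of the right type: on any class defined by a correlation bound $\rho$ with $\rho(h)\log h$ unbounded, every exact black-box generator has unbounded cost (Theorem 8).

The main tool is an unbiased, nonnegative estimator of a high-level Gaussian orthant probability. It has bounded expected cost, and it never exceeds a constant multiple of the corresponding probability for independent variables.

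Section 2 describes the setting and the form of rejection that we use. Section 3 constructs the estimator and Section 4 the generator. Section 5 compares it with other methods and proves the lower bound.

## 2. REJECTION WITH AN ESTIMATED DENSITY

Let $I\subset\mathbb Z^d$ be a box with $n$ sites, and let $|i-j|$ denote distance in the maximum norm. The sample $X=(X_i)_{i\in I}$ is centered Gaussian with unit variances and covariance matrix $\Sigma$. We write $\Sigma_S$ for the principal submatrix on $S$. Fix a nonincreasing function $\rho$ tending to zero and numbers $1\ge\delta_1\ge\delta_2\ge\dots>0$. The class $\mathcal G$ consists of the correlation matrices, on all boxes, with the following properties.

* **(D)** $|\Sigma_{ij}|\le\rho(|i-j|)$ for $i\ne j$.
* **(N)** For every $S$, all eigenvalues of $\Sigma_S$ are at least $\delta_{|S|}$.

The numbers $\delta_s$ may tend to zero arbitrarily fast. For stationary sequences (N) is no restriction.

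LEMMA 1. *Given $\rho$, there are $\delta_s>0$ such that every stationary sequence on $\mathbb Z$ satisfying (D) at all lags satisfies (N).*

PROOF. Otherwise, for some $s$, there are correlation functions and sets of $s$ sites along which the smallest eigenvalue tends to zero. Pass to a subsequence on which the correlation functions converge pointwise to some $r$, and on which each difference between two sites is constant or diverges. The matrices converge to a block diagonal matrix. Its blocks are covariance matrices of distinct terms of a sequence with correlation function $r$.

Since $r_h\to0$, the spectral measure of $r$ has no atoms. A nonzero trigonometric polynomial has finitely many zeros, so its squared modulus has a positive integral. Every block is therefore positive definite, a contradiction. □

We use the customary real-number model. One unit of time is charged for an arithmetic operation, a comparison, rounding, a uniform variate or an entry of $\Sigma$. The same is charged for an evaluation of $\exp$, $\log$, $\Phi$ or $\Phi^{-1}$. Here $\Phi$ is the standard normal CDF, $\varphi$ is its density and $\bar\Phi=1-\Phi$.

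The number $k$ is fixed throughout. Constants $C$, the notation $O(\cdot)$ and the meaning of "large $n$" depend only on $d,k,\rho$ and $(\delta_s)$. The algorithm contains finitely many such constants.

By an **estimator of $V$ with bound $B$** we mean a random variable $\hat V\in[0,B]$ with mean $V$ that can be generated in expected time $O(1)$. Suppose that a target density has the form $g(\omega)=f(\omega)V(\omega)$, and that a proposal density $p$ always satisfies $f\hat V\le C_*p$. If a proposal is accepted with probability $f\hat V/(C_*p)$, then the accepted values have subprobability density $g/C_*$. Thus $V$ never has to be computed. This device is familiar in exact simulation; see Łatuszyński et al. [2011].

In our problem $V$ is an orthant probability. Given a set $T\subset I$, a level $u$, a correlation matrix $\Gamma$ and prescribed values $x_S$, put

$$V(\Gamma,S)=\Pr\nolimits_\Gamma\{X_j\le u\text{ for all }j\in T\setminus S\mid X_S=x_S\}.$$

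The dependence on $T,u,x_S$ is suppressed. Membership in $T$ will always be testable in constant time.

There is always a **crude estimator** of $V(\Gamma,S)$ with bound $n^3$. With probability $n^{-3}$, generate the whole conditional vector by Cholesky factorization and return $n^3$ times the indicator of the event. Otherwise return zero. We can afford this estimator wherever it is multiplied by a sufficiently small weight.

## 3. ORTHANT PROBABILITIES AT HIGH LEVELS

In Sections 3 and 4 we assume that $\rho(h)(\log h)^3\to0$, that $\Sigma\in\mathcal G$ and that $n$ is large. We begin by fixing the constants.

Put $\ell=\log n$ and $b=\lfloor n/k\rfloor$, and define $u_0$ by $b\,\bar\Phi(u_0)=6\ell$. Let

$$A=7k,\qquad K=4(A+3),\qquad \gamma=\delta_2/4 .$$

The usual bounds for the normal tail give $\ell\le u_0^2\le2\ell$ and, for $u\ge u_0$,

$$ne^{-u^2/2}\le C\ell^{3/2},\qquad e^{-u^2/2}\le n^{-1/2},\qquad \Phi(u)^n\ge n^{-A}. \tag{1}$$

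In this section the level always satisfies $u_0\le u\le\sqrt{K\ell}$.

The function $\varepsilon(s)=\inf_{h\ge1}\{(2h+1)^d/s+\rho(h)\}$ decreases to zero. By (D),

$$\sum_{i,j\in B}|\Gamma_{ij}|\le s^2\varepsilon(s)\qquad\text{for }\Gamma\in\mathcal G,\ |B|=s. \tag{2}$$

Choose integers $s_1$ and $s_2\ge K+2$ with $\varepsilon(s_1)<1/(32K)$ and $(K+2)^2\varepsilon(s_2)\le1$. Set

$$D=k+16K+s_1,\qquad m=\lceil K/\gamma\rceil s_2,\qquad M=m+2^{d+2},$$

$$L=\lceil n^{\gamma/(8dM)}\rceil,\qquad \eta=\rho(L).$$

For every fixed $C$ we then have

$$\eta\ell^3\to0,\qquad (C\ell^4L^d)^M\le n^{\gamma/4}\quad\text{for large }n. \tag{3}$$

Join two sites of a set $S$ if their distance is at most $L$. The connected components are the **clusters** of $S$. A site is **isolated** if it forms a cluster by itself. Correlations between different clusters are at most $\eta$ in absolute value.

We shall draw sites by the following **site rule**. Given the current set $S$, choose with probability $1/2$ a uniform site of $I$. Otherwise choose a uniform site of $S$ and add a uniform integer vector of norm at most $(D+M)L$. If $S$ is empty, always make the first choice. The probability $\pi(j\mid S)$ of obtaining $j\in I$ can be computed in time $O(1+|S|)$, and

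$$\frac1{\pi(j\mid S)}\le2n\ \text{ always},\qquad \frac1{\pi(j\mid S)}\le C|S|L^d\ \text{ if }\operatorname{dist}(j,S)\le(D+M)L. \tag{4}$$

The **energy** of prescribed values $x_R$ is $\mathcal E=x_R^\top\Sigma_R^{-1}x_R$. The Cauchy–Schwarz inequality gives

$$(v^\top x_R)^2\le\mathcal E\,v^\top\Sigma_Rv\quad\text{for all }v. \tag{5}$$

In particular $x_i^2\le\mathcal E$. For $j\notin R$ let $\mu_j=\mathrm E[X_j\mid X_R=x_R]$. Taking $v=\Sigma_R^{-1}\Sigma_{Rj}$ in (5) shows that

$$|\mu_j|\le C\rho(\operatorname{dist}(j,R))\,u\qquad\text{if }|R|\le D,\ \mathcal E\le2K\ell. \tag{6}$$

For empty $R$ we have $\mu_j=0$.

Three lemmas prepare the main theorem of this section. The first shows that high values at nearby sites require additional energy.

LEMMA 2. *Let $\Gamma\in\mathcal G$, $R\subset S\subset I$ and $P=S\setminus R$, with $1\le|P|\le2K\ell$. Call a cluster of $S$ free if it does not meet $R$. Let $q$ be the number of free clusters and $\nu$ the number of sites of $P$ that are not isolated in $S$. Put*

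$$a=0\ \text{ if }\nu=0,\qquad a=\gamma\ \text{ if }0<\nu<m,\qquad a=K\ \text{ if }\nu\ge m.$$

*Suppose that $y\in\mathbb R^P$ satisfies $y_j\ge u/2$ everywhere and $y_j\ge(1-C\eta)u$ on free clusters. Then*

$$y^\top\Gamma_P^{-1}y\ge u^2(q+a)-1 .$$

PROOF. For any $v\in[0,1]^P$,

$$y^\top\Gamma_P^{-1}y\ge2u\,v^\top y-u^2v^\top\Gamma_Pv .$$

On the right, replace $y_j$ by $u$ on free clusters and by $u/2$ elsewhere, and delete the matrix entries between different clusters. This increases the expression by at most $u^2(2C\eta|P|+\eta|P|^2)=O(\eta\ell^3)$, which is at most 1.

What remains is $u^2$ times a sum over clusters. We choose $v$ separately on each cluster, with unspecified coordinates equal to zero.

1. At an isolated site of $P$ take $v=1$. The contribution is 1.
2. In a free cluster with at least two sites, take $v=1/(2-\delta_2)$ at two of them. Their correlation is at most $1-\delta_2$, so the contribution is at least $2/(2-\delta_2)\ge1+\gamma$.
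3. In a cluster meeting both $R$ and $P$, take $v=1/2$ at one site of $P$. The contribution is $1/4\ge\gamma$.
4. If a cluster contains at least $s_2$ sites of $P$, take instead $v=(K+2)/s_2$ at $s_2$ of them. By (2) the contribution is at least $K+1$.

This proves the assertion for $\nu<m$. If $\nu\ge m$, then either case 4 occurs or at least $K/\gamma$ clusters fall under cases 2 and 3. □

The second lemma removes the dependence outside a set $S$. For $0\le t\le1$, let $\Gamma^t$ be obtained from $\Gamma$ by multiplying every off-diagonal entry outside $S\times S$ by $t$. Then $\Gamma^t=t\Gamma+(1-t)(\Gamma_S\oplus\mathrm{Id})$, so $\Gamma\in\mathcal G$ implies $\Gamma^t\in\mathcal G$. For $j,l\notin S$ define

$$\alpha_j=\Gamma_{jS}\Gamma_S^{-1}x_S,\qquad \beta_{jl}=\Gamma_{jS}\Gamma_S^{-1}\Gamma_{Sl},\qquad \sigma_j^2=1-t^2\beta_{jj},\qquad \tau_j=t\beta_{jj}/\sigma_j^2,$$

$$c_{\{j\}}=-\alpha_j+(u-t\alpha_j)\tau_j,$$

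$$c_{\{j,l\}}=\Gamma_{jl}-2t\beta_{jl}+(t\Gamma_{jl}-t^2\beta_{jl})(\tau_j+\tau_l)\qquad(j\ne l).$$

Let $f_J$ be the conditional density of $X_J$ at $(u,\dots,u)$, given $X_S=x_S$, under $\Gamma^t$.

LEMMA 3. *For $\Gamma\in\mathcal G$,*

$$V(\Gamma,S)=\Phi(u)^{|T\setminus S|}+\int_0^1\sum_{\substack{J\subset T\setminus S\\ |J|\in\{1,2\}}}c_J\,f_J\,V(\Gamma^t,S\cup J)\,dt, \tag{7}$$

*where the values prescribed on $J$ equal $u$. Suppose also that $|S|\le C\ell$, that $|x_i|\le C\sqrt\ell$ on $S$, and that the eigenvalues of $\Gamma_{S\cup J}$ are at least $1/C$. Then*

$$|c_J|=O(\ell^{\,3-3|J|/2}).$$

*If all sites of $J$ are isolated in $S\cup J$, this bound holds with an additional factor $\eta$.*

PROOF. Let $Y$ be a nondegenerate centered normal vector with unit variances and correlations $r_{jl}$, and put $G=\Pr\{Y_j\le z_j\text{ for all }j\}$. The identity of Plackett [1954] states that

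$$\frac{\partial G}{\partial r_{jl}}=\frac{\partial^2G}{\partial z_j\,\partial z_l}\qquad(j\ne l).$$

After standardization of the conditional distribution, $V(\Gamma^t,S)$ is such a probability, with

$$z_j=\frac{u-t\alpha_j}{\sigma_j},\qquad r_{jl}=\frac{t\Gamma_{jl}-t^2\beta_{jl}}{\sigma_j\sigma_l}.$$

Differentiating $G$ once in each $z_j$, $j\in J$, gives $f_JV(\Gamma^t,S\cup J)\prod_{j\in J}\sigma_j$. Moreover $\sigma_j\,dz_j/dt=c_{\{j\}}$ and $\sigma_j\sigma_l\,dr_{jl}/dt=c_{\{j,l\}}$. Since $V(\Gamma^0,S)=\Phi(u)^{|T\setminus S|}$, the chain rule yields (7).

Under the additional assumptions, $\sigma_j^2\ge1-\beta_{jj}\ge1/C$ and $|\beta_{jl}|\le1$. Also $|\alpha_j|\le C\|\Gamma_{jS}\|\,\|x_S\|=O(\ell^{3/2})$. These inequalities give the first bound.

If the sites of $J$ are isolated, then $\|\Gamma_{jS}\|\le\eta\sqrt{|S|}$ for $j\in J$. Hence $\alpha_j=O(\eta\ell^{3/2})$, and all the $\beta$'s involved are $O(\eta^2\ell)=O(\eta)$. For a pair we also have $|\Gamma_{jl}|\le\eta$. This gives the second bound. □

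One application of Plackett's identity is the basis of Berman's limit theorem. We instead substitute (7) into itself, much as in the cluster expansions of Glimm et al. [1973]. The expansion is evaluated along a single random path, in the manner of von Neumann and Ulam [Forsythe and Leibler 1950]. The main task is to bound the weight of every path, including those that reach strongly correlated sites.

LEMMA 4. *Suppose that $|R|\le D$, that $\mathcal E\le2K\ell$ and that $\mu_j\le u/2$ for all $j\in T\setminus R$. Then $V(\Sigma,R)$ has an estimator with bound $2\Phi(u)^{|T\setminus R|}$.*

PROOF. Start with $\Gamma=\Sigma$, $S=R$ and $w=1$, and write $V_0=\Phi(u)^{|T\setminus R|}$. The symbols $P,q,\nu,a$ refer to the current $S$, as in Lemma 2. Repeat the following steps until a value $W$ is returned.

1. If $\nu\ge m$ or $|P|\ge K\ell$, return $w/V_0$ times the crude estimator of $V(\Gamma,S)$.
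2. With probability $1/2$, stop. In that case return $0$ if $S=R$, and return $2w\,\Phi(u)^{|T\setminus S|}/V_0$ otherwise.
3. Choose $t$ uniformly in $[0,1]$, and choose one or two as the number of new sites, with equal probability. Draw these sites successively by the site rule, including the first in the current set when drawing the second. Let $\pi_J$ be the product of their probabilities. Return $0$ unless they are distinct sites of $T\setminus S$.
4. Let $J$ be the set of new sites. Replace $(w,\Gamma,S)$ by
$$\left(\frac{4c_Jf_J}{|J|\,\pi_J}\,w,\ \ \Gamma^t,\ \ S\cup J\right).$$

*Mean and cost.* The depth is bounded by step 1. Backward induction using (7) gives $\mathrm EW=V(\Sigma,R)/V_0-1$, because only the leading term at $S=R$ is omitted.

The matrix $\Gamma$ is not stored. Its entries are computed when needed from $\Sigma$ and the list of previous updates. At least $N$ updates occur with probability at most $2^{-N}$, and the next pass has expected cost polynomial in $N$. The expected time is therefore $O(1)$.

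It remains to prove $|W|\le1$, for then $V_0(1+W)$ is the required estimator. Consider a path that returns in step 1 or 2 after $N\ge1$ updates. From now on $\Gamma$ and $S$ denote the final values. We have $N\le|P|\le2N$ and $|P|\le K\ell+2$.

*Clusters.* A new site is within distance $L$ of at most $2^d$ previously isolated sites. One update thus increases $\nu$ by at most $2(1+2^d)$, and so $\nu\le M$. Every cluster has at most $D+M$ sites and diameter at most $(D+M)L$.

For any matrix in $\mathcal G$, the eigenvalues of its restriction to $S$ are consequently at least

$$\delta_{D+M}-\eta|S|\ge\delta_{D+M}/2 .$$

The bounds of Lemma 3 therefore apply to every update. Let $N'$ count the updates whose sites are all isolated in the final set. Then $N-N'\le\nu$ and

$$\prod|c_J|\le C^N\eta^{N'}\ell^{\,3N-3|P|/2}. \tag{8}$$

*Site probabilities.* Apply the first bound in (4) to the earliest site of each free cluster. Every other site of $P$ is nonisolated and lies within $(D+M)L$ of a site that was already present. Hence

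$$\prod\pi_J^{-1}\le(2n)^q(C\ell L^d)^\nu. \tag{9}$$

*Densities.* An update never changes the covariance of sites already present. So $\prod f_J$ is the conditional density of $X_P$ at $(u,\dots,u)$, given $X_R=x_R$, under the final matrix $\Gamma$. The conditional covariance lies between $(\delta_{D+M}/2)\,\mathrm{Id}$ and $\Gamma_P$ in the positive semidefinite order.

We have $\Gamma_R=\Sigma_R$, and $\Gamma_{jR}=\theta_j\Sigma_{jR}$ with $\theta_j\in[0,1]$ for $j\in P$. The conditional means are thus $\theta_j\mu_j$. By hypothesis and (6), the vector $y_j=u-\theta_j\mu_j$ satisfies the assumptions of Lemma 2. Together with (1) this gives

$$\prod f_J\le C^Ne^{-u^2(q+a)/2}\le C^N(C\ell^{3/2}/n)^q\,n^{-a/2}. \tag{10}$$

*The total weight.* Multiply (8), (9) and (10), and use $q\le|P|$. The factors $n^{\pm q}$ cancel, and (3) yields

$$8^N|w|\le(C\eta\ell^3)^{N'}(C\ell^4L^d)^\nu\,n^{-a/2}\le e^{-N'}n^{-a/4}.$$

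A return in step 2 has $|W|=2|w|\Phi(u)^{-|P|}\le8^N|w|\le1$.

A return in step 1 has $|W|\le n^{3+A}|w|=n^{K/4}|w|$. If $\nu\ge m$, then $a=K$. If $|P|\ge K\ell$, then $N'\ge K\ell/2-M\ge K\ell/4$. In both cases $|W|\le1$. □

The condition $\mu_j\le u/2$ typically fails next to a high value of a strongly correlated sequence. We remove it by generating the offending coordinates first.

THEOREM 5. *Let $u_0\le u\le\sqrt{K\ell}$, $|R|\le k$ and $\mathcal E\le K\ell$. Then $V(\Sigma,R)$ has an estimator with bound $C\,\Phi(u)^{|T|}$. In particular $V(\Sigma,R)\le C\,\Phi(u)^{|T|}$.*

PROOF. Start with $w=1$. While some $j\in T\setminus R$ has $\mu_j>u/2$, take the first such site and do the following.

1. Generate $\xi\sim N(0,2)$ and put $x_j=\mu_j+\sigma\xi$, where $\sigma\le1$ is the conditional standard deviation of $X_j$ given $X_R$. Multiply $w$ by the likelihood ratio $\sqrt2\,e^{-\xi^2/4}$.
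2. If $x_j>u$, return $0$. Otherwise add $j$ to $R$ and update the conditional means.
3. If the sum of all $\xi^2$ so far exceeds $K\ell$, return $w$ times the crude estimator for the current $R$.

When no such site remains, return $w$ times the estimator of Lemma 4. This is sequential importance sampling, so the result is unbiased.

We bound the number of added sites. Each addition increases the energy by $\xi^2$. As long as $\sum\xi^2\le K\ell$, the energy is therefore at most $2K\ell$, and at most $16K$ added sites have $|\xi|>u/4$. The other added sites have $x_j\ge u/4$. If there are $s\ge1$ of them, then (5) and (2) give

$$(su/4)^2\le2K\ell\,s^2\varepsilon(s).$$

Thus $\varepsilon(s)\ge1/(32K)$ and $s<s_1$. Allowing for one last addition, we always have $|R|\le D$.

It follows that Lemma 4 applies when it is called. By (6), the search for a site with $\mu_j>u/2$ can be confined to a bounded distance from $R$. The expected time is thus $O(1)$.

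A value obtained from Lemma 4 is at most $2^{D/2+1}\Phi(u)^{|T|-D}\le C\Phi(u)^{|T|}$. A value returned in step 3 is at most $2^{D/2}n^{-K/4}n^3=2^{D/2}n^{-A}$, which has the required bound by (1). □

## 4. THE GENERATOR

Write $\omega=(i_1,\dots,i_k;x_1,\dots,x_k)$ for the positions and values of the $k$ largest observations, with $x_1>\dots>x_k$. Put $R=\{i_1,\dots,i_k\}$, and let $\varphi_R$ be the density of $X_R$. The density of $\omega$ is

$$g(\omega)=\varphi_R(x)\,V(\Sigma,R),\qquad\text{with }T=I,\ u=x_k .$$

Let $\Omega$ be the set of these configurations with $x_k>u_0$. For $\omega\in\Omega$, let $\hat V(\omega)$ be the estimator of Theorem 5 if $\mathcal E\le K\ell$, and the crude estimator otherwise. In the first case $x_k\le\sqrt{K\ell}$ by (5), as that theorem requires.

Our proposal density is $p=(p_0+p_1)/2$. The first component,

$$p_0(\omega)=\varphi(x_1)\cdots\varphi(x_k)\,\Phi(x_k)^{n-k},$$

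is the density for an iid sample. To generate it, choose distinct sites uniformly and put $x_j=\Phi^{-1}(U_1^{1/n}\cdots U_j^{1/(n-j+1)})$, with independent uniform $U_j$. For $p_1$, draw $k$ sites successively by the site rule and let the $x_j-u_0$ be independent standard exponential variables. Proposals outside $\Omega$ are rejected, including those with invalid sites or unordered values.

The lower tail is treated separately. Let $T_1,\dots,T_k$ be disjoint runs of $b$ sites in lexicographic order, and put

$$E_s=\{X_j\le u_0\text{ for all }j\in T_s\}.$$

If $x_k\le u_0$, then at least one $E_s$ occurs. We sample from their union by the method of Karp et al. [1989].

**Algorithm: GOS** (Gaussian order statistics)

**Required:** the box $I$, a routine for $\Sigma_{ij}$, the constants of Section 3 and a sufficiently large constant $C_*$.

**Generator:** Repeat until a value is returned, choosing each of the following branches with probability $1/2$.

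* *Main branch.* Generate $\omega$ from $p$. If $\omega\in\Omega$, return it with probability $\varphi_R(x)\hat V(\omega)/(C_*p(\omega))$.
* *Tail branch.* Choose $s$ uniformly in $\{1,\dots,k\}$. Generate the estimator $\hat V$ of $\Pr(E_s)$ from Theorem 5, with empty $R$. Abandon the iteration with probability $1-k\hat V/C_*$. Otherwise generate all of $X$ conditionally on $E_s$, and find $\omega$. If $x_k\le u_0$, return $\omega$ with probability $1/\#\{s':E_{s'}\text{ occurs}\}$.

For $n$ below a fixed threshold we simply generate the whole sample.

THEOREM 6. *Fix $d$, $k$, a nonincreasing $\rho$ with $\rho(h)(\log h)^3\to0$, and the numbers $\delta_s$. The constants in GOS can be chosen so that, for every $n\ge k$ and every correlation matrix satisfying (D) and (N), it returns the $k$ largest observations and their positions with their exact joint distribution. Its expected time is bounded by a constant depending only on $d,k,\rho$ and $(\delta_s)$.*

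*For stationary sequences satisfying (D) at all lags, assumption (N) can be omitted, and the constant depends only on $k$ and $\rho$.*

PROOF. *The acceptance probabilities are at most one.* In the tail branch this follows from Theorem 5. For the main branch we show that $\varphi_R(x)\hat V\le Cp$ on $\Omega$. By (N), $\varphi_R(x)\le Ce^{-\mathcal E/2}$. By (5), the exponential variables in $p_1$ have joint density at least $e^{-k\sqrt{\mathcal E}}$. There are three cases.

If $\mathcal E>K\ell$, then $p_1\ge(2n)^{-k}e^{-\mathcal E/4}$ and $\hat V\le n^3$. Thus $\varphi_R\hat V/p_1\le Cn^{3+k-K/4}\le C$.

If $\mathcal E\le K\ell$ and all sites of $R$ are isolated, then $\|x\|^2\le(1+k\eta)\mathcal E\le\mathcal E+1$. Hence $\varphi_R(x)\le C\prod\varphi(x_j)$. Since $\hat V\le C\Phi(x_k)^n$, we get $\varphi_R\hat V\le Cp_0$.

Finally, suppose that $\mathcal E\le K\ell$ and that $R$ has $q<k$ clusters. Apply Lemma 2 to these $k$ sites at level $u_0$, with every cluster free. It gives $\mathcal E\ge u_0^2(q+\gamma)-1$. By (4),

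$$p_1\ge(2n)^{-q}(CL^d)^{-k}e^{-k\sqrt{K\ell}}.$$

Using $\hat V\le C$, (1), (3) and $k\le M$, we obtain

$$\varphi_R\hat V/p_1\le C\ell^{3k/2}L^{dk}e^{k\sqrt{K\ell}}\,n^{-\gamma/2}\le C .$$

*Exactness.* In one iteration the main branch returns the law of $\omega$ restricted to $\{x_k>u_0\}$, multiplied by $1/(2C_*)$. The tail branch generates $X$ given $E_s$ with probability $\Pr(E_s)/(2C_*)$. Its final test cancels the multiplicity with which the events $E_s$ cover $\{x_k\le u_0\}$. It therefore returns the remaining part of the law with the same factor. The output is exact, and the mean number of iterations is $2C_*$.

*Cost.* Every part of an iteration has expected cost $O(1)$, except possibly the generation of $X$ given $E_s$. As $\Sigma$ may be very ill-conditioned, we first add noise. Let $Z$ be an independent standard normal vector on $T_s$, and put

$$Y=nX_{T_s}+Z,\qquad E'=\{\max Y_j\le nu_0+\ell\}.$$

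The eigenvalues of the covariance of $Y$ lie in $[1,n^3+1]$. By Lemma 7 below, we can generate $Y$ given $E'$ in expected time $O(n^5\ell)$. We then generate the Gaussian vector $(X,Z)$ given $Y$ in time $O(n^3)$.

Repeat this until $E_s\cap\{\max Z_j\le\ell\}$ occurs. This event is contained in $E'$, and $X$ is independent of $Z$. The resulting $X$ thus has its conditional law given $E_s$. The mean number of trials is at most $2\Pr(E')/\Pr(E_s)$.

Theorem 5, applied at level $u_0+2\ell/n$, gives

$$\Pr(E')\le C\,\Phi(u_0+2\ell/n)^b+n\bar\Phi(\ell)\le Cn^{-6},$$

because $b\,\bar\Phi(u_0+2\ell/n)\ge6\ell-2\ell\varphi(u_0)=6\ell-o(1)$. The procedure is called for $E_s$ with probability $\Pr(E_s)/(2C_*)$, so it contributes $O(\ell/n)$ to the expected cost of an iteration. Wald's identity now bounds the total expected time. The last assertion follows from Lemma 1. □

It remains to supply the conditional generator. Exact samplers for truncated normal vectors have been given by Fernández et al. [2007] and Botev [2017], among others. We need an explicit polynomial time bound, so we include a construction. It combines coupling from the past [Propp and Wilson 1996], an independence step that bounds the state [Murdoch 2000], and the multishift coupler of Wilson [2000].

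LEMMA 7. *Let $\Lambda$ be a $b\times b$ covariance matrix with eigenvalues in $[1,\kappa]$, and let $v>0$. The law $N(0,\Lambda)$ conditioned on $\mathcal O=(-\infty,v]^b$ can be generated exactly in expected time $O(b^3+\kappa b^2\log(2b\kappa))$.*

PROOF. Factor $B=\mathrm{Id}-\Lambda^{-1}$ as $GG^\top$. Then $\|B\|\le1-1/\kappa$ and $\|G\|\le1$. We use three random maps of $\mathcal O$, each of which preserves the target law.

(a) Generate $\chi$ from the chi distribution with $b$ degrees of freedom. Replace $y\ne0$ by $\chi y/(y^\top\Lambda^{-1}y)^{1/2}$ if this point lies in $\mathcal O$. Otherwise leave $y$ unchanged. This is a Metropolis independence step on each ray. Since $\mathcal O$ is convex and contains zero, only outward moves can be rejected. The image therefore lies in the ball of radius $\sqrt\kappa\,\chi$ about zero.

(b) With a standard normal vector $\xi$ and independent uniform $U_i$, map $y$ to $y'$, where

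$$w=G(G^\top y+\xi),\qquad y_i'=w_i+\Phi^{-1}\big(U_i\Phi(v-w_i)\big).$$

To see invariance, write the untruncated vector as a sum of independent $N(0,\Lambda-\mathrm{Id})$ and $N(0,\mathrm{Id})$ vectors. Given the sum $y$, the first has law $N(By,B)$. So (b) is a two-block Gibbs step for the truncated law.

The function $H(z)=\Phi^{-1}(U\Phi(z))$ satisfies $H(z)\le z$ and

$$H'(z)=\frac{(\varphi/\Phi)(z)}{(\varphi/\Phi)(H(z))}\in[0,1],$$

because $\Phi$ is log-concave. Thus $w\mapsto y'$ is 1-Lipschitz, and (b) contracts distances by the factor $1-1/\kappa$.

(c) Proceed as in (b), but replace coordinate $i$ of $G^\top y+\xi$ by $\psi_i((G^\top y)_i)$. Here $\psi_i(z)$ is the point of the grid $2Q_i(\mathbb Z+U_i')$ in $[z-Q_i,z+Q_i)$. The $U_i'$ are uniform and the $Q_i$ are chi variables with three degrees of freedom, all independent. Given $Q_i$, the difference $\psi_i(z)-z$ is uniform on $[-Q_i,Q_i)$. Unconditionally it is therefore standard normal, so (c) has the same transition law as (b).

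A round consists of (a), then $s=\lceil\kappa\log(2b\sqrt{\kappa b})\rceil$ independent maps (b), and then (c). Let $y^*$ be the image of zero under the maps (b). Before (c), all states are within $r=\sqrt\kappa\,\chi e^{-s/\kappa}$ of $y^*$.

Call the round successful if each $\psi_i$ is constant within distance $r$ of $(G^\top y^*)_i$. This can be checked directly, and a successful round is a constant map. Since $\mathrm E(1/Q_i)<1$, the failure probability is at most $b\,\mathrm Er\le1/2$.

Generate independent rounds $\Theta_1,\Theta_2,\dots$ up to the first successful one, $\Theta_N$, and return $\Theta_1\circ\dots\circ\Theta_N(0)$. If $Y'$ is independent with the target law, then $\Theta_1\circ\dots\circ\Theta_j(Y')$ has that law for every $j$, and it equals the output when $j\ge N$. The output is therefore exact. We have $\mathrm EN\le2$, and each round costs $O(sb^2)$. □

## 5. COMPARISON OF METHODS

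Table 1 lists methods for the maximum of $n$ consecutive terms of a stationary Gaussian sequence.

| Method | Assumption | Exact | Expected time per maximum |
|---|---|---|---|
| Quick elimination [Devroye 1980] | independence | yes | $O(\log n)$ |
| OSTDR [Hörmann and Derflinger 2002] | independence | yes | $O(1)$ after set-up |
| Recursion for the full series | ARMA of fixed order | yes | $O(n)$ |
| Circulant embedding [Davies and Harte 1987] | nonnegative embedding | yes | $O(n\log n)$ |
| Limit law [Berman 1964] | $r_h\log h\to0$ | no | $O(1)$ |
| GOS | $r_h(\log h)^3\to0$ | yes | $O(1)$ |

Table 1. Dependence of the cost on the sample size.

GOS has no set-up that grows with $n$. By symmetry it also generates the $k$ smallest values. Order statistics commute with increasing transformations, so it applies as well to series $F^{-1}(\Phi(X_i))$ with an arbitrary marginal CDF $F$. These include the ARTA input models of Cario and Nelson [1996]. The additional cost is $k$ evaluations of $F^{-1}$.

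The table compares orders of growth only. The constants in our proof, including the threshold for $n$, are very large, and we claim no speed-up at practical sample sizes.

We finish by comparing GOS with every possible black-box generator. Such a generator may know $n$ and $\rho$, but obtains other information about $\Sigma$ only by evaluating its entries.

THEOREM 8. *There is an absolute constant $c>0$ with the following property. Let $\rho\le1$ be nonincreasing, and suppose that $\rho(n)\log n\to\infty$ along a sequence of sample sizes. Consider a black-box generator of the maximum that is exact for all stationary Gaussian sequences satisfying (D). For all sufficiently large $n$ in that sequence, its expected number of evaluations on the iid input is at least $n^{c\rho(n)}/4$.*

PROOF. Put $\ell=\log n$, $\zeta=\rho(n)/2$ and $Q=n^{c\rho(n)}$. For large $n$ in the sequence, $Q\ge2$. Let $\langle z\rangle$ denote the distance from $z$ to the nearest integer.

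On the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, let $Y(x,y)$ be the white-noise mass of $[x,x+1/Q]\times[y,y+1]$, normalized to unit variance. For $\alpha\in[0,1)$ and independent standard normal $Z_i$, define

$$X_i=\sqrt{1-\zeta}\,Z_i+\sqrt\zeta\;Y(i\alpha,i/n).$$

This sequence is stationary. Its correlations are

$$r_h=\zeta\,(1-Q\langle h\alpha\rangle)_+\,(1-|h|/n)_+\qquad(h\ne0),$$

so it satisfies (D).

In the $L^2$ metric of $Y$, the set $(\mathbb R/\mathbb Z)\times[0,1]$ can be covered by $CQ\epsilon^{-4}$ balls of radius $\epsilon\le2$. The entropy inequality of Dudley [1967] bounds the expected maximum of a centered Gaussian process by an absolute constant times the integral of the square root of the log covering number. Hence

$$\mathrm E\max_{1\le i\le n}|Y(i\alpha,i/n)|\le C\sqrt{\log Q},$$

with an absolute $C$. By Markov's inequality, with probability at least $3/4$,

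$$\max X_i\le\sqrt{1-\zeta}\,\max Z_i+4C\zeta\sqrt{2c\ell}.$$

Let $m_n\sim\sqrt{2\ell}$ be the median of $\max Z_i$. The variables $\sqrt\ell\,(\max Z_i-m_n)$ are tight, and $\zeta\ell\to\infty$. Also $\sqrt{1-\zeta}\le1-\zeta/2$. For a sufficiently small absolute $c$, the maximum is therefore below $m_n-\zeta\sqrt\ell/2$ with probability at least $3/4-o(1)$, uniformly in $\alpha$. For the iid sequence this probability tends to zero. The two laws of the maximum thus have total variation distance at least $1/2$.

Run the generator on the two inputs with the same random numbers. The outputs agree unless the iid run evaluates a lag $h\ne0$ with $\langle h\alpha\rangle<1/Q$. For every $\alpha$, this event must have probability at least $1/2$. For uniformly distributed $\alpha$, each fixed nonzero lag has that property with probability $2/Q$. If $N$ is the number of evaluations in the iid run, averaging over $\alpha$ gives $2\,\mathrm EN/Q\ge1/2$. □

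If $\rho(h)=(\log h)^{-\beta}$ for large $h$, the optimal cost is therefore bounded for $\beta>3$. For $0<\beta<1$ it is at least $\tfrac14\exp(c(\log n)^{1-\beta})$. We do not know what happens for $1\le\beta\le3$.

## 6. CONCLUSION

Uniformly fast exact generation of extreme order statistics does not require independence. For every stationary Gaussian sequence with correlations $o((\log h)^{-3})$, any fixed number of the largest observations can be generated, with their positions, in expected time bounded in the sample size. For black-box generators this decay condition is best possible up to the exponent of the logarithm. Central order statistics, the sharp exponent and a version with practical constants remain open.
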